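# Noise thresholds for entropic Wasserstein barycenters and application to random geometric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein barycenters (WBs) are often computed from inexact costs. Theveneau and Keriven proved that entropic WBs are stable when the error is uniformly small. We determine how large the error may be when it is independent Gaussian noise of standard deviation $\sigma$. We consider a fixed number of uniform measures on $m$ atoms, a barycenter on $n=m^{\gamma+o(1)}$ points, bounded costs and a fixed regularization $\epsilon>0$. The sharp threshold for consistency, in the worst case over the costs, is $\sigma=\epsilon\sqrt{2\log\min(n,m)}$. For $\sigma$ of order $\sqrt{\log m}$, except when $\gamma=1$ and on one critical line, we also identify the weak limit: it is a *doubly regularized* barycenter with explicit parameters, which go through up to four phases. Finally, a consistent estimator of any kind exists if and only if $\sigma\le m^{o(1)}$. We apply the limit theorem to noisy shortest paths in random geometric graphs.

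## 1. Introduction

Optimal Transport (OT) turns a cost between points into a way of comparing and averaging measures [3, 4]. On graphs and sampled shapes, this cost has to be estimated or measured, so one needs to know how its errors affect the result.

For entropic barycenters, Theveneau and Keriven [1] bound the squared error by a multiple of $\sum_s\lambda_s\|C_s-\tilde C_s\|_\infty$, where $C_s$ and $\tilde C_s$ are the exact and perturbed cost matrices. They deduce consistency on random geometric graphs. Their bound requires every entry to be accurate, which fails if the entries carry independent noise of constant size.

In this paper, we find how far this requirement can be relaxed for Gaussian noise, in the setting of the abstract. Entropic WBs tolerate entrywise errors as large as a multiple of $\log m$, up to a sharp threshold. Past it, and outside the two excluded cases, they still have a deterministic weak limit, but that limit solves a different problem. When $\gamma>1$, the noise splits $\epsilon$ into an inner and an outer regularization, and yields the barycenters studied by Chizat [5]. We also locate the much higher noise level at which every estimator fails.

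**Outline.** Sec. 2 recalls the two notions of barycenter. Sec. 3 states the results and Sec. 4 applies them to random geometric graphs. Complete proofs are in the Appendix.

**Related Work.** For two fixed marginals, stability with respect to the cost is known in $L^p$ norms [6] and in spectral and Frobenius norms [2]. Our Lemma 2 adapts the symmetrized entropy argument of [6]. The closest result on random perturbations is by Duan, Lyu and Powell [7], who prove convergence to a Schrödinger bridge for Sinkhorn-rescaled random matrices with uniformly sub-exponential noise. Our kernels are log-normal with diverging variance, and past the threshold they no longer average out. To our knowledge, the threshold for WBs and the limits beyond it are new.

Several ideas are borrowed. A single sum of random exponentials is Derrida's random energy model [8], whose freezing, moments and law of large numbers are well understood [9, 10]. In matching markets, extreme-value noise is known to create an entropic penalty [11, 12]. Our treatment of the last phase follows Aldous' strategy for random assignment [13] and uses the locality of packing problems, as in [14]. Theorem 3 uses the polynomial approximation and moment matching method of [15, 16].

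**Notations.** The uniform distribution on $k$ points is $u_k$, and $\|\cdot\|_\infty$ is the largest absolute entry. For $h\in\mathbb R^k$ we write $\mathrm{sm}_\eta(h)=\eta\log\big(\frac1k\sum_je^{h_j/\eta}\big)$. We set $\ell=\log m$, $n\wedge m=\min(n,m)$ and $a(\mathcal I)=\sum_{i\in\mathcal I}a_i$. Exponentials and logarithms act entrywise.

## 2. Background on Optimal Transport

Fix $S\ge2$ and weights $\lambda_1\ge\dots\ge\lambda_S>0$ that sum to one. A cost $C=(C_s)_s$ consists of $S$ real $n\times m$ matrices. *Row* $i$ means the $Sm$ entries $(C_{sij})_{s,j}$, and a *column* is a pair $(s,j)$. Let $\mathcal U$ be the set of nonnegative $T=(T_s)_s$ such that $T_s^\top1=u_m$ and $a=T_s1$ does not depend on $s$. For $\epsilon\ge0$, the problem of [1] with uniform input weights is
$$B^\epsilon(C)=\min_{T\in\mathcal U}\sum_s\lambda_s\langle T_s,\,C_s+\epsilon\log T_s\rangle.\tag{1}$$
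The barycenter $a^\epsilon(C)$ is the marginal $a$ of the minimizer, or of any minimizer if $\epsilon=0$. Adding a constant to $C$ does not change it, so negative costs are harmless.

For inner parameters $\eta_s>0$ and an outer parameter $\tau>0$, the doubly regularized barycenter $a^{\eta,\tau}(C)$ is defined by
$$B^{\eta,\tau}(C)=\min_{T\in\mathcal U}\sum_s\lambda_s\big[\langle T_s,C_s\rangle+\eta_s\mathrm{KL}(T_s|a\otimes u_m)\big]+\tau\,\mathrm{KL}(a|u_n).\tag{2}$$
This is the problem of [5], except that $\eta_s$ may depend on $s$. If $\eta_s=\tau=\epsilon$, it equals (1) plus $\epsilon\log(nm)$.

Write $T_{sij}=a_ip_{sij}$, dualize the column constraints, and apply Gibbs' variational formula to $p$ and then to $a$. This gives
$$B^{\eta,\tau}(C)=-\min_g\mathrm{sm}_\tau(r),\qquad r_i=\sum_s\lambda_sr_{si},\quad r_{si}=\mathrm{sm}_{\eta_s}(g_s-C_{si\cdot}),\tag{3}$$
where each $g_s\in\mathbb R^m$ has mean zero. At the optimum,
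$$a_i=\tfrac1ne^{(r_i-\mathrm{sm}_\tau(r))/\tau},\qquad p_{sij}=\tfrac1me^{(g_{sj}-C_{sij}-r_{si})/\eta_s},\qquad\sum_ia_ip_{sij}=\tfrac1m.\tag{4}$$
If $g_{sj}-g_{sj'}>2\|C\|_\infty$, then $p_{sij}>p_{sij'}$ for all $i$, which contradicts (4). Hence $\|g\|_\infty\le2\|C\|_\infty$. Taking $f_{si}=r_i-r_{si}$ and shifting $g$, the minimizer of (1) for $\epsilon>0$ satisfies
$$T_{sij}=\tfrac1{nm}e^{(f_{si}+g_{sj}-C_{sij})/\epsilon},\qquad\sum_s\lambda_sf_s=0,\qquad\|f\|_\infty,\|g\|_\infty\le6\|C\|_\infty.\tag{5}$$

## 3. Stability of Wasserstein barycenters under noise

We fix $S,\lambda,\epsilon$ and $L,\gamma>0$, and let $m\to\infty$ with $n=m^{\gamma+o(1)}$. The true cost satisfies $\|C\|_\infty\le L$, and all estimates are uniform over such $C$. We observe
$$\tilde C=C-\xi,\qquad\xi_{sij}\ \text{i.i.d. }\mathcal N(0,\sigma^2),$$
and compute $\tilde a=a^\epsilon(\tilde C)$. Except in Theorem 3, $\sigma=(\theta+o(1))\sqrt{2\ell}$ for a fixed $\theta>0$. Thus $\|\tilde C-C\|_\infty$ is of order $\ell$.

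We define *effective parameters* as follows. If $\gamma\le1$, let
$$\eta_s=\tau=\max(\epsilon,\theta/\sqrt\gamma).$$
If $\gamma>1$, let $\tau_c\in(0,\lambda_1\theta)$ be the unique solution of $\sum_s(\lambda_s^2\theta^2/\tau_c^2-1)_+=\gamma-1$, and let
$$\tau=\max(\epsilon,\tau_c),\qquad\eta_s=\max\big(\epsilon,\min(\theta,\tau/\lambda_s)\big).$$
In both cases, put $v=\tau(\gamma-1)+\sum_s\lambda_s(\eta_s+\theta^2/\eta_s)$.

We begin with the optimal value. It diverges, but its dependence on $C$ has a limit.

**Proposition 1.** *Let $\epsilon\ge0$. Assume that $\gamma<1$, or that $\gamma>1$ and $\epsilon\ne\tau_c$. There is a deterministic sequence $v_m=(v+o(1))\ell$, independent of $C$, such that*
$$B^\epsilon(\tilde C)=B^{\eta,\tau}(C)-v_m-\epsilon\ell+o_P(1).$$

This is precise enough to identify the barycenter, which is our main result.

**Theorem 1.** *Under the assumptions of Proposition 1,*
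$$\sup_{\|C\|_\infty\le L}\ \sup_{\phi\in[-1,1]^n}\mathbb E\,\big|\langle\phi,\ \tilde a-a^{\eta,\tau}(C)\rangle\big|\longrightarrow0.$$

For equal weights and $\gamma>1$, we have $\tau_c=\theta/S_\gamma$ with $S_\gamma=\sqrt{S(S+\gamma-1)}$, and there are four phases.

| Noise level | Inner $\eta$ | Outer $\tau$ |
|---|---|---|
| $\theta\le\epsilon$ | $\epsilon$ | $\epsilon$ |
| $\epsilon\le\theta\le S\epsilon$ | $\theta$ | $\epsilon$ |
| $S\epsilon\le\theta<S_\gamma\epsilon$ | $S\epsilon$ | $\epsilon$ |
| $\theta>S_\gamma\epsilon$ | $S\theta/S_\gamma$ | $\theta/S_\gamma$ |

In the third phase, more noise does not change the limit. The fourth contains the unregularized problem $\epsilon=0$. For $S=2$, both have $\tau=\eta/2$, the ratio shown in [5] to debias barycenters of smooth densities for the quadratic cost.

The threshold itself can be located for every $\gamma$, including the common choice $n=m$.

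**Theorem 2.** *Let $\epsilon>0$ and $\sigma=\rho\,\epsilon\sqrt{2\log(n\wedge m)}$ with $\rho>0$ fixed.*

*(i) If $\rho<1$, then with $\bar\rho=\max(\rho,1/2)$,*
$$\mathbb E\|\tilde a-a^\epsilon(C)\|_1^2\lesssim\ell\,(n\wedge m)^{-(1-\bar\rho)^2}.$$

*(ii) If $\rho>1$, then with $\mathcal I=\{1,\dots,\lfloor n/2\rfloor\}$,*
$$\liminf_{m\to\infty}\ \sup_{\|C\|_\infty\le L}\big|\mathbb E\,\tilde a(\mathcal I)-a^\epsilon(C)(\mathcal I)\big|>0.$$

The error in (ii) is a bias on half of the support, so averaging independent noisy barycenters does not remove it. A different estimator can do better, up to the following limit.

**Theorem 3.** *Let $\epsilon>0$ and let $\sigma=\sigma_m\ge1$ be known. Then*
$$\inf_{\hat a}\sup_{\|C\|_\infty\le L}\mathbb E\|\hat a(\tilde C)-a^\epsilon(C)\|_1\to0\quad\Longleftrightarrow\quad\log\sigma=o(\log m).$$

**Sketch of proof.** We first describe a single noisy sum. For $h\in\mathbb R^k$ and i.i.d. $\mathcal N(0,\sigma^2)$ variables $\xi_j$, let
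$$Y(h)=\epsilon\log\sum_{j\le k}e^{(h_j+\xi_j)/\epsilon},$$
read as a maximum if $\epsilon=0$.

**Lemma 1.** *The following hold uniformly for bounded $\|h\|_\infty$.*

*(a) Let $k=m^{\alpha+o(1)}$ with $\alpha>0$, and $\eta=\max(\epsilon,\theta/\sqrt\alpha)$. Then*
$$\mathbb EY(h)=\mathbb EY(0)+\mathrm{sm}_\eta(h)+o(1),\qquad\mathbb EY(0)/\ell\to\alpha\eta+\theta^2/\eta.$$

*(b) Let $k=m$, $\epsilon>0$, $0<\kappa<1/\epsilon$ and $\eta=\max(\epsilon,\min(\theta,1/\kappa))$. Then*
$$\frac{\mathbb Ee^{\kappa Y(h)}}{\mathbb Ee^{\kappa Y(0)}}=e^{\kappa\,\mathrm{sm}_\eta(h)+o(1)},\qquad\frac{\log\mathbb Ee^{\kappa Y(0)}}\ell\to\psi(\kappa):=\kappa(\eta+\theta^2/\eta).$$

If $\gamma<1$, we average over columns and use (a). If $\gamma>1$ and $\epsilon>\tau_c$, we average over rows. Each row enters (3) through a product of fractional powers, so (b) applies with $\kappa=\lambda_s/\epsilon$. This is what separates $\eta_s$ from $\tau$.

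If $\epsilon<\tau_c$, only about $m$ rows matter, and there is no averaging within a column. We show that, once the potentials of (2) are subtracted, these rows form a sparse graph whose local law does not depend on $C$. By convexity, this law determines the value.

Theorems 2 and 3 also use a deterministic bound that only involves marginals.

**Lemma 2.** *Let $\epsilon>0$, let $C,C'$ be any costs, and let $T$ be optimal for $C$. Put $\hat T_s=T_s\odot e^{(C_s-C'_s)/\epsilon}$ and $\Delta=\max_s\big(\|(\hat T_s-T_s)1\|_1+\|(\hat T_s-T_s)^\top1\|_1\big)$. Then*
$$\|a^\epsilon(C')-a^\epsilon(C)\|_1^2\le\big(4+18(\|C\|_\infty+\|C'\|_\infty)/\epsilon\big)\Delta.$$

## 4. Application: Random geometric graphs

We use the model of [1]. Let $\mathcal M$ be a compact connected smooth $k$-dimensional submanifold of Euclidean space, without boundary, with geodesic distance $d$. Take points $x_i,y_{sj}\in\mathcal M$, not necessarily distinct, and $C_{sij}=d(x_i,y_{sj})^p$ with $p\ge1$. Add $N$ i.i.d. points whose density is bounded away from zero, and join points at Euclidean distance at most $h_N$. Let $\hat C_{sij}=(h_N\,SP(x_i,y_{sj}))^p$, where $SP$ counts the edges of a shortest path.

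**Lemma 3** (from Theorem 2 in [2]). *If $n+m=o(N)$, $h_N\to0$ and $Nh_N^k/\log(nm/h_N)\to\infty$, then $\|\hat C-C\|_\infty\to0$ in probability.*

Suppose that these costs are measured or released with noise.

**Corollary 1.** *Under the assumptions of Lemma 3 and Proposition 1, for any deterministic $\phi\in[-1,1]^n$,*
$$\langle\phi,\ a^\epsilon(\hat C-\xi)-a^{\eta,\tau}(C)\rangle\to0\quad\text{in probability}.$$

**An explicit example.** Take the unit sphere, $p=2$, equal weights and $\epsilon>0$. Let the $x_i$ be equidistributed and come in antipodal pairs, and let each measure have half of its atoms at each pole. By symmetry, $g=0$ satisfies (4). In terms of the latitude $t$, the noisy barycenter therefore converges weakly to the measure with surface density proportional to
$$e^{-t^2/\tau}\cosh(\pi t/\eta)^{\eta/\tau}.$$
By analytic continuation in $t$, this density determines $(\eta,\tau)$. So, in the range of Corollary 1, the limit is the noiseless one exactly when $\theta\le\epsilon\sqrt{\min(\gamma,1)}$.

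## 5. Conclusion

For bounded costs, uniform input weights and polynomially related sizes, entropic WBs withstand Gaussian noise up to $\epsilon\sqrt{2\log(n\wedge m)}$, and the best estimators up to $m^{o(1)}$. Past the first threshold, noise of order $\sqrt{\log m}$ acts as a change of regularization. We have not identified the limit there when $\gamma=1$ or $\epsilon=\tau_c$, although Theorem 2 proves inconsistency in both cases. Rates in Theorem 1 and correlated noise also remain open.

## A. Proofs

We repeatedly use three standard facts.

- A sum of independent variables with log-concave densities has a log-concave density, distribution function and tail.
- If differentiable convex functions converge pointwise on an open interval to a $C^1$ function, their derivatives converge locally uniformly.
- For independent centered $Z_i$ and $1\le q\le2$, we have $\mathbb E|\sum Z_i|^q\le2\sum\mathbb E|Z_i|^q$ [17].

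It is convenient to rescale plans as $t=mT$ and to maximize:
$$V(X)=V^\epsilon(X):=\max_{t\in m\mathcal U}\frac1m\sum_s\lambda_s\langle t_s,X_s-\epsilon\log t_s\rangle=-B^\epsilon(-X)-\epsilon\ell.$$
Since $t_{sij}\le1$, $V^\epsilon$ is nondecreasing in $\epsilon$. Proposition 1 reads
$$V(\xi-C)=v_m-B^{\eta,\tau}(C)+o_P(1).\tag{6}$$

### A.1. Proof of Lemma 1

Let $G,G_j$ be independent standard Gumbel variables. Then $M(h)=\max_j(h_j+\xi_j+\epsilon G_j)$ has the law of $Y(h)+\epsilon G$. Since $\mathbb Ee^{\kappa\epsilon G}<\infty$, it suffices to treat $M$.

The function $Q(y)=-\log\mathbb P(\xi_1+\epsilon G_1>y)$ is convex. The Gaussian and Gumbel tails give, for $z>0$,
$$Q(2\theta\ell z)/\ell\to I(z)=\begin{cases}z^2,&z\le\theta/\epsilon,\\2z\theta/\epsilon-\theta^2/\epsilon^2,&z>\theta/\epsilon.\end{cases}$$
Hence $Q'(2\theta\ell z)\to1/\eta(z)$ locally uniformly, where $\eta(z)=\max(\epsilon,\theta/z)$. For $y=2\theta\ell z$ and bounded $w$, it follows that
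$$-\log\mathbb P(M(h)\le y+w)\sim\sum_je^{-Q(y+w-h_j)}\sim ke^{-Q(y)}e^{(\mathrm{sm}_{\eta(z)}(h)-w)/\eta(z)}.$$
Couple $M(h)$ and $M(0)$ through their quantiles, and let $Z=M(0)/(2\theta\ell)$. We always have $|M(h)-M(0)|\le\|h\|_\infty$. When $Z$ lies in a fixed compact subset of $(0,\infty)$, the last display gives
$$M(h)-M(0)=\mathrm{sm}_{\eta(Z)}(h)+o(1).\tag{7}$$

The same display shows that $Z$ satisfies a large deviation principle at speed $\ell$. Its rate is $I(z)-\alpha$ for $z\ge z_0$ and $+\infty$ otherwise, where $I(z_0)=\alpha$. In particular $Z\to z_0$ in probability, and also in mean because $\operatorname{Var}Y(0)\le\sigma^2$ by the Gaussian Poincaré inequality. With $\eta$ as in (a), we have $\eta(z_0)=\eta$ and $2\theta z_0=\alpha\eta+\theta^2/\eta$. So (7) proves (a).

For (b), take $\alpha=1$. We have $\mathbb Ee^{\kappa'M(0)}\le m^{O(1)}$ for $\kappa<\kappa'<1/\epsilon$, so Varadhan's lemma applies. The function $2\theta\kappa z-I(z)+1$ on $[z_0,\infty)$ has the unique maximizer $z_\kappa=\max(z_0,\kappa\theta)$, with value $\psi(\kappa)$. Under the law tilted by $e^{\kappa M(0)}$, we thus have $Z\to z_\kappa$ in probability. Since $\eta(z_\kappa)$ is the $\eta$ of (b), (7) concludes. ∎

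We also record a monotonicity property. For $0\le\kappa<1/\epsilon$, the quantity $e^{\kappa Y}\partial_jY$ is nondecreasing in $h_j$ and nonincreasing in the other coordinates, and its mean is strictly increasing in $h_j$. Exchanging $\xi_j$ and $\xi_{j'}$ gives
$$h_j>h_{j'}\ \Longrightarrow\ \mathbb E[e^{\kappa Y}\partial_jY]>\mathbb E[e^{\kappa Y}\partial_{j'}Y].\tag{8}$$

### A.2. Proof of Proposition 1 for $\gamma<1$

Let $Y_{sj}$ be the function $Y$ built from the noise in column $(s,j)$. Dualizing the equality of the row sums gives
$$V(\xi-C)=\min_{\sum_s\lambda_sf_s=0}D(f),\qquad D(f)=\frac1m\sum_{s,j}\lambda_sY_{sj}(f_s-C_{s\cdot j}).$$
By (5), and by passing to the limit if $\epsilon=0$, there is a minimizer $\tilde f$ with $\|\tilde f\|_\infty=O_P(\ell)$.

Centering each $f_s$ leaves $D$ unchanged, and $\mathbb ED$ is coercive on centered vectors. Let $f^*$ be a centered minimizer of $\mathbb ED$. Write $\nabla_{f_s}D(f^*)=\lambda_s\hat\alpha_s$. By optimality, $\alpha=\mathbb E\hat\alpha_s$ does not depend on $s$.

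If $f^*_{si}-f^*_{si'}>2L$, then $\alpha_i>\alpha_{i'}$ by (8). By (8) again, this forces $f^*_{s'i}-f^*_{s'i'}\ge-2L$ for every $s'$. The constraint $\sum_s\lambda_sf^*_s=0$ therefore gives $\|f^*\|_\infty\le2L/\lambda_S$.

Each $\hat\alpha_s$ is an average of $m$ independent probability vectors, so $\mathbb E\|\hat\alpha_s-\alpha\|_1\le\sqrt{n/m}$. By convexity,
$$0\le D(f^*)-D(\tilde f)\le\sum_s\lambda_s\langle\hat\alpha_s-\alpha,f^*_s-\tilde f_s\rangle=O_P\big(\ell\sqrt{n/m}\big).$$
Also $\operatorname{Var}D(f^*)\le\sigma^2/m$. Hence $V(\xi-C)=\min\mathbb ED+o_P(1)$.

Set $v_m=\mathbb EY(0)$. By Lemma 1(a), $v_m\sim v\ell$ and, uniformly for bounded $f$,
$$\mathbb ED(f)=v_m+\frac1m\sum_{s,j}\lambda_s\,\mathrm{sm}_\tau(f_s-C_{s\cdot j})+o(1).$$
By the same duality without noise, the middle term has minimum $-B^{\eta,\tau}(C)$. By (5), it is attained at a bounded $f$. This proves (6). ∎

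### A.3. Proof of Proposition 1 for $\gamma>1$ and $\epsilon>\tau_c$

Let $Y_{si}$ be built from $(\xi_{sij})_j$, and let $\kappa_s=\lambda_s/\epsilon$. By (3), $V(\xi-C)$ is the minimum over centered $g$ of the convex function
$$D(g)=\epsilon\log\frac1m\sum_iU_i(g),\qquad U_i(g)=\prod_se^{\kappa_sY_{si}(g_s-C_{si\cdot})}.\tag{9}$$
Its minimizer has sup norm $O_P(\ell)$.

Define $\bar D$ by replacing $U_i$ with $\mathbb EU_i$. It is coercive on centered vectors; let $g^*$ minimize it. At $g^*$, put
$$\hat U_i=\frac{U_i}{\sum_{i'}\mathbb EU_{i'}},\qquad\hat b_s=\sum_i\hat U_i\nabla Y_{si}.$$
Optimality means that $\mathbb E\hat b_s=u_m$, so (8) gives $\|g^*\|_\infty\le2L$.

For $q>1$ close to $1$, Lemma 1(b) yields
$$m^{q-1}\sum_i\mathbb E\hat U_i^q\le m^{F(q)+o(1)},\qquad F(q)=(q-1)(1-\gamma)+\sum_s\big[\psi(q\kappa_s)-q\psi(\kappa_s)\big].$$
The function $\psi$ is $C^1$, with $\kappa\psi'(\kappa)-\psi(\kappa)=(\kappa^2\theta^2-1)_+$. Thus $F(1)=0$, and $F'(1)<0$ precisely because $\epsilon>\tau_c$. Fix $q\in(1,2)$ close to $1$ with $F(q)<0$.

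The rows are independent and $\nabla Y_{si}$ is a probability vector. By [17], for some $c>0$,
$$\mathbb E\|\hat b_s-u_m\|_1^q\le m^{q-1}\sum_j\mathbb E|\hat b_{sj}-1/m|^q\lesssim m^{q-1}\sum_i\mathbb E\hat U_i^q\le m^{-cq}.$$
In particular $\sum_i\hat U_i=1+O_P(m^{-c})$, so $D(g^*)=\bar D(g^*)+o_P(1)$. Moreover, $\nabla_{g_s}D(g^*)=\lambda_s\hat b_s/\sum_i\hat U_i$ is within $O_P(m^{-c})$ of a constant vector in $\|\cdot\|_1$. By convexity, $D(g^*)-\min D=O_P(\ell m^{-c})$.

Finally, Lemma 1(b) gives $\bar D(g)=v_m+\mathrm{sm}_\epsilon(r)+o(1)$ uniformly for bounded $g$, with $r$ as in (3) and
$$v_m=\epsilon\log(n/m)+\epsilon\sum_s\log\mathbb Ee^{\kappa_sY(0)}\sim v\ell.$$
Both $g^*$ and the minimizer in (3) are bounded, so (6) follows. ∎

### A.4. Proof of Proposition 1 for $\gamma>1$ and $0\le\epsilon<\tau_c$

Here $\tau=\tau_c$. Put $z_s=\theta/\eta_s=\max(1,\lambda_s\theta/\tau)$. Then
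$$z_1>1,\qquad\lambda_1\eta_1=\tau,\qquad\sum_s(z_s^2-1)=\gamma-1,\qquad v=2\theta\sum_s\lambda_sz_s.$$
With $a,p$ as in (4), define
$$h_{sij}=\eta_s\log(mp_{sij})+\mathbf 1_{s=1}\,\eta_1\log(na_i),\qquad X=\xi+h.$$
We have $\|h\|_\infty\le H$ for a constant $H$, and $h=0$ when $C=0$. By (3) and (4), $\sum_s\lambda_s\langle T_s,h_s+C_s\rangle=B^{\eta,\tau}(C)$ for every $T\in\mathcal U$. Hence
$$V(\xi-C)=V(X)-B^{\eta,\tau}(C).$$
It remains to show that $V(X)$ is asymptotically independent of $h$.

**Step 1: the best rows.** In a given row, let $M_s=\max_j\xi_{sij}$ and $W=\sum_s\lambda_sM_s-w_m$, where $w_m$ is chosen so that $\mathbb P(W>0)=m/n$. Put $\nu(w)=\frac nm\mathbb P(W>w)$. Each $M_s$ has a log-concave density, so $\log\nu$ is concave.

As in A.1, $M_s/(2\theta\ell)$ has large deviation rate $z^2-1$ on $[1,\infty)$. For $y>1$ we obtain
$$-\frac1\ell\log\mathbb P\Big(\sum_s\lambda_sM_s>2\theta\ell y\Big)\to J(y)=\min\Big\{\sum_s(\zeta_s^2-1):\ \zeta_s\ge1,\ \sum_s\lambda_s\zeta_s\ge y\Big\}.$$
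The unique minimizer is $\zeta_s=\max(1,\beta\lambda_s)$, where $2\beta=J'(y)$. The value $J=\gamma-1$ corresponds to $\beta=\theta/\tau$. This has three consequences.

- We have $w_m\sim v\ell$.
- Uniformly for $|w|\le\sqrt\ell$, $(\log\nu)'(w)\to-1/\tau$. By concavity, $\nu(w)\le e^{-w/\tau_m}$ for all real $w$, with $\tau_m\to\tau$.
- For fixed $A$, there is $\omega_m=o(\ell)$ such that, given $W>-A$, with probability tending to one,
$$|M_s-2\theta\ell z_s|<\omega_m-H\quad\text{for all }s.\tag{10}$$

**Step 2: relaxing the column constraints.** A *packing* is an array $t\ge0$ whose column sums are at most $1$ and whose row sums $t_s1$ do not depend on $s$. Let $|t|=\sum_{ij}t_{1ij}$, and for $R>0$ define
$$\Gamma(t)=R|t|+\sum_s\lambda_s\langle t_s,X_s-w_m-\epsilon\log t_s\rangle,\qquad V_R=w_m-R+\frac1m\max_{\text{packings}}\Gamma.$$
Restricting to $|t|=m$ gives $V(X)$, so $V(X)\le V_R$. We claim that, for a constant $c$ and with probability tending to one,
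$$V_R-V(X)\le2ce^{-R/c}+o(1).\tag{11}$$

Fix sets $\mathcal J_s\subset\{1,\dots,m\}$ with $\delta=\min_s|\mathcal J_s|/m\ge\ell^{-2}$. Call a row suitable if each $M_s$ is attained in $\mathcal J_s$ and $W>-2\tau S\log(2/\delta)$. The positions of the maxima are uniform, mutually independent, and independent of $W$. By Step 1, a row is suitable with probability at least $\delta^S\frac mn(2/\delta)^S$. So none is suitable with probability at most $e^{-2^Sm}$. There are at most $2^{Sm}$ choices of sets, so with high probability each has a suitable row.

Now complete an optimal packing greedily. When $|t|=(1-\delta)m$, at least $\delta m$ columns are unsaturated for each $s$. Choose a suitable row for these columns, and raise its $S$ maximal entries equally until a column saturates. This decreases $\Gamma(t)-R|t|$ by at most
$$2\tau S\log(2/\delta)+H+\epsilon\le c\log(2/\delta)$$
per unit of mass. Once $\delta<\ell^{-2}$, use any row, at a loss of $O(\ell)$ per unit with high probability. In total, $\Gamma/m$ decreases by at most $\int_0^1(c\log(2/\delta)-R)_+\,d\delta+o(1)$, which gives (11).

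**Step 3: truncation.** Define $\chi$ by $m\mathbb P(\xi_{111}>\chi)=1$, and take constants $A,K,K'$. An entry is *large* if $X_{sij}>\chi_s$, where
$$\chi_s=\chi-K\ \text{ if }z_s=1,\qquad\chi_s=2\theta\ell z_s-\omega_m\ \text{ if }z_s>1.$$
A row is *active* if all of the following hold:

- it has exactly one large entry for $s=1$, and between $1$ and $K'$ for each other $s$;
- $X_{sij}\le2\theta\ell z_s+\omega_m$ for all $s,j$;
- $|\sum_s\lambda_s\max_jX_{sij}-w_m|\le A+H$.

Activity depends only on the values of the large entries. Keep the large entries of active rows, discard all others, and let $V'_R\le V_R$ be the resulting value. We claim that $\limsup_m\mathbb E(V_R-V'_R)$ is arbitrarily small if $A$, then $K$, then $K'$ are large enough.

Fix $\epsilon<\epsilon_1<\tau<\epsilon_2<\theta$ with $b:=\lambda_1\epsilon_2/\epsilon_1<1$, and let $\varphi(w)=\min(e^{w/\epsilon_1},e^{w/\epsilon_2})$. Suppose that a packing $t$ is supported on row $i$ and on columns $\mathcal J_s$. Its entries are at most $1$, so replacing $\epsilon$ by $\epsilon'\in\{\epsilon_1,\epsilon_2\}$ can only increase $\Gamma$. Gibbs' formula then gives
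$$\Gamma(t)\le|t|\,(R+H+W_{\mathcal J}-\epsilon'\log|t|),\qquad W_{\mathcal J}=\sum_s\lambda_s\epsilon_2\log\sum_{j\in\mathcal J_s}e^{\xi_{sij}/\epsilon_2}-w_m.$$
Maximizing over $|t|$ shows that $\Gamma(t)\lesssim_R\varphi(W_{\mathcal J})$.

Consider one row of an optimal packing. For $s=1,\dots,S$ in turn, remove the discarded entries of $t_s$ together with the same total mass from each other $t_{s'}$. Each removed piece is a packing, and so is the remainder. Since $-x\log x$ is subadditive, the loss is at most the sum of $\Gamma$ over the pieces.

Let $\Sigma_s=\sum_je^{(\xi_{sij}-M_s)/\epsilon_2}\ge1$, and let $d_s\in[0,1]$ be the fraction of this sum due to discarded entries. For $y\ge0$ we have $\varphi(w+y)\le\varphi(w)e^{y/\epsilon_1}$ and $\varphi(w-y)\le\varphi(w)e^{-y/\epsilon_2}$. Therefore
$$\mathbb E(V_R-V'_R)\lesssim_R\frac nm\max_i\mathbb E\Big[\varphi(W)\,\Pi^b\sum_sd_s^{\lambda_s}\Big],\qquad\Pi=\prod_s\Sigma_s.\tag{12}$$

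We next control $\Pi$. By log-concavity, $m\mathbb P(\xi_{111}>y)\le e^{(\chi-y)/\theta_m}$ for all $y$, with $\theta_m\to\theta$. Since $\epsilon_2<\theta$, integration gives
$$m\,\mathbb E\min\big(1,e^{(\xi_{111}-y)/\epsilon_2}\big)\lesssim e^{(\chi-y)/\theta_m}.\tag{13}$$
Given the maxima and their positions, the other entries are independent and stochastically smaller than $\mathcal N(0,\sigma^2)$. Hence
$$\mathbb E[\Sigma_s-1\mid M_1,\dots,M_S]\lesssim e^{(\chi-M_s)/\theta_m}.\tag{14}$$
The concave function $y\mapsto\log\mathbb P(M_s\le\chi-y)$ converges pointwise to $-e^{y/\theta}$. So every fixed exponential moment of $(\chi-M_s)_+$ stays bounded. By Harris' inequality, conditioning on the increasing event $\{W>w\}$ cannot raise the mean of a decreasing function of $(M_s)_s$. Thus these moments also stay bounded conditionally, and
$$\sup_w\mathbb E[\Pi\mid W>w]=O(1).\tag{15}$$

By (15), the event $|W|>A$ contributes to (12) at most a constant times
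$$\sum_{k\in\mathbb Z,\ |k|\ge A-1}\varphi(k+1)e^{-k/\tau_m}.$$
This is small for large $A$, because $\epsilon_1<\tau<\epsilon_2$.

Now fix $A$ and condition on $W>-A$, an event of probability $O(m/n)$. By (15), $\Pi^b$ is uniformly integrable. It therefore suffices to show that, on $\{W\le A\}$ and outside an event of small conditional probability, the row is active and every $d_s$ is small. We may assume (10), which gives the second condition for activity. The third follows from $|W|\le A$.

- Let $z_s>1$. The entry attaining $M_s$ is large. With high probability no other is, since $m\mathbb P(\xi_{111}>\chi_s-H)\to0$. By (14), $\Sigma_s-1\to0$ in probability.
- Let $z_s=1$. Since $(\chi-M_s)_+$ is tight, the entry attaining $M_s$ is large with probability close to one when $K$ is large. By (13) with $y=\chi-K+H$, the entries that are not large then contribute to $\Sigma_s$ a conditional mean of $O\big(e^{(\chi-M_s)/\epsilon_2}e^{-K(1/\epsilon_2-1/\theta_m)}\big)$, which is small. The number of large entries has mean at most $1+e^{(K+H)/\theta_m}$, so it rarely exceeds a large $K'$.

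This proves the claim.

**Step 4: the local law does not depend on $h$.** Describe an active row by its large values $\mathbf x$, ranked within each $s$, and their columns $\mathbf j$. The density of these data relative to the case $h=0$ is
$$\prod_{\text{large}}e^{(h_{sij}X_{sij}-h_{sij}^2/2)/\sigma^2}\ \prod_{\text{others}}\frac{\mathbb P(\xi_{111}\le\chi_s-h_{sij})}{\mathbb P(\xi_{111}\le\chi_s)}.$$
There are boundedly many large entries, and they satisfy $X_{sij}/\sigma^2=1/\eta_s+o(1)$. Exactly one has $s=1$. So the first product is $(1+o(1))\,na_i\prod_{\text{large}}mp_{sij}$.

The second product tends to $1$. For $z_s>1$, this is because the tail probabilities sum to $o(1)$. For $z_s=1$, we have $s\ne1$ and
$$\sum_j\mathbb P(\xi_{111}>\chi_s-h_{sij})=(1+o(1))\,e^{K/\theta}\sum_jp_{sij}\to e^{K/\theta},$$
as for $h=0$.

When $h=0$, the columns are uniform among lists without repetition. Consequently, uniformly,
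$$\mathbb P(\text{row }i\text{ is active with data }d\mathbf x,\mathbf j)=(1+o(1))\,\mathsf m(d\mathbf x)\;ma_i\prod_{\text{large}}p_{sij}.\tag{16}$$
Here $\mathsf m$ is $n/m$ times the law of $\mathbf x$ for $h=0$, restricted to activity. Its mass is at most $\nu(-A-H)=O(1)$.

Join each active row to its large columns, and explore this bipartite graph from any column. Recall that $a_i=O(1/n)$, $p_{sij}=O(1/m)$, $\sum_jp_{sij}=1$ and, by (4), $m\sum_ia_ip_{sij}=1$. Sum (16) over $i$ and over the other columns of the row. The rows that contain a given column at a given rank then have intensity $(1+o(1))\mathsf m$, restricted to the lists in which that rank exists.

Rows are independent and each occurs with probability $O(1/n)$, so their values are within $o(1)$ of a Poisson process in total variation. After boundedly many vertices have been explored, conditioning on them changes these intensities by $O(1/m)$, and an explored column reappears with probability $O(1/m)$.

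It follows that a neighborhood of fixed depth, marked with the values $\mathbf x$ but not the indices $i,j$, is within $o(1)$ in total variation of a branching process that depends only on $\mathsf m$ and the index $s$ of the root. Column degrees have bounded second moments.

**Step 5: the local law determines the value.** Dualizing the column constraints gives
$$m(V'_R-w_m+R)=\min_{q\ge0}\Phi(q),\qquad\Phi(q)=\sum_{s,j}q_{sj}+\sum_{i\text{ active}}\Psi_i(q).$$
Here $\Psi_i(q)$ is the maximum of $\Gamma(t)-\sum_{s,j}q_{sj}t_{sij}$ over packings on the kept entries of row $i$. Such packings have $|t|\le1$, so
$$0\le\Psi_i\le c':=R+A+H+\epsilon K'.$$
A minimizer satisfies $q_{sj}\le c'\deg(s,j)$, since otherwise setting $q_{sj}=0$ would lower $\Phi$.

The maximizers $t$ of least norm give a subgradient with coordinates $1-\sum_it_{sij}$, bounded in absolute value by $1+\deg(s,j)$. Run $k$ steps of projected subgradient descent from $0$, with step size $k^{-1/2}$. The standard bound for the averaged iterate $\bar q$ is
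$$0\le\Phi(\bar q)-\min\Phi\le\frac{1+c'^2}{2\sqrt k}\sum_{s,j}(1+\deg(s,j))^2.$$
The right-hand side has mean $O(m/\sqrt k)$.

Assign $\Psi_i(\bar q)$ to the unique large column of row $i$ with $s=1$. Then $\Phi(\bar q)$ is a sum over columns of a function of the marked neighborhood of depth $2k+2$. This function does not depend on $h$ and is $O_k(1+\deg)$. By Step 4, $\mathbb E\Phi(\bar q)/m$ is the same for $h$ and for $0$, up to $o(1)$. Letting $k\to\infty$, the same holds for $\mathbb EV'_R$. Moreover, $\mathbb EV'_R=w_m+O(1)$.

Resampling a row changes $V'_R$ by at most $c'/m$, and only if the row is active before or after. This has probability $O(m/n)$, so $\operatorname{Var}V'_R=O(1/m)$ by the Efron–Stein inequality.

To conclude, fix $\delta\in(0,1/2)$, and choose $R$ by (11) and then $A,K,K'$ by Step 3. For large $m$, with probability at least $1-\delta$, $V(X)$ is within $\delta$ of a number $w_m+O_\delta(1)$ that does not depend on $h$. Taking for $v_m$ a median of $V(\xi)$ proves (6). ∎

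### A.5. Proof of Theorem 1 and Corollary 1

Let $C^t_{sij}=C_{sij}+t\phi_i$ with $|t|\le1$. Using the optimal plan for $\tilde C$ as a competitor,
$$B^\epsilon(C^t-\xi)\le B^\epsilon(\tilde C)+t\langle\phi,\tilde a\rangle.$$
Let $a=a^{\eta,\tau}(C)$. Using the optimal $g$ for $C$ in (3), and then Hoeffding's lemma,
$$B^{\eta,\tau}(C^t)-B^{\eta,\tau}(C)\ge-\tau\log\sum_ia_ie^{-t\phi_i/\tau}\ge t\langle\phi,a\rangle-\frac{t^2}{2\tau}.$$
Proposition 1, with $L+1$ in place of $L$, gives $t\langle\phi,\tilde a-a\rangle\ge-t^2/(2\tau)-o_P(1)$. Taking small $t$ of both signs shows that $\langle\phi,\tilde a-a\rangle\to0$ in probability. This quantity is bounded, so Theorem 1 follows.

The value $B^\epsilon$ is 1-Lipschitz for $\|\cdot\|_\infty$ [1, Prop. 1]. By Lemma 3, replacing $C$ with $\hat C$ changes the noisy values above by $o_P(1)$. The same argument then proves Corollary 1. ∎

### A.6. Proof of Lemma 2

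We may assume $\Delta\le1$. Let $T',f',g'$ be given by (5) for $C'$, and put
$$E_{sij}=\epsilon\log(T'_{sij}/\hat T_{sij})=(f'-f)_{si}+(g'-g)_{sj}.$$
Since $T,T'\in\mathcal U$, we have $\sum_s\lambda_s\langle T'_s-T_s,E_s\rangle=0$. Therefore
$$\sum_s\lambda_s\langle T'_s-\hat T_s,E_s\rangle=\sum_s\lambda_s\langle T_s-\hat T_s,E_s\rangle\le6(\|C\|_\infty+\|C'\|_\infty)\Delta.$$
We have $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$, and $T'_s+\hat T_s$ has mass at most $3$. By Cauchy–Schwarz, the left-hand side is at least $\frac{2\epsilon}3\min_s\|T'_s-\hat T_s\|_1^2$. Finally, $\|a^\epsilon(C')-a^\epsilon(C)\|_1\le\|T'_s-\hat T_s\|_1+\Delta$ for every $s$. ∎

We will use the following consequence. Let $C$ have independent entries in $[-L,L]$. Suppose that $\mathbb Ee^{-C_{sij}/\epsilon}$ equals $\mu_s$ for $i\in\mathcal I$ and $\mu'_s$ otherwise. Apply Lemma 2 to the pair $(-\epsilon\log\mathbb Ee^{-C/\epsilon},\,C)$. A variance computation gives $\mathbb E\Delta=O((n\wedge m)^{-1/2})$, so
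$$a^\epsilon(C)(\mathcal I)\to\frac{\prod_s\mu_s^{\lambda_s}}{\prod_s\mu_s^{\lambda_s}+\prod_s(\mu'_s)^{\lambda_s}}\quad\text{in probability}.\tag{17}$$

### A.7. Proof of Theorem 2

**(i)** Apply Lemma 2 with $C'=\tilde C+\sigma^2/(2\epsilon)$. We have $\|C'\|_\infty=O(\ell)$ outside an event of probability $1/m$. The ratios $\hat T_{sij}/T_{sij}$ are independent, with mean $1$ and $L^q$ norm $(n\wedge m)^{(q-1)\rho^2}$. Also $T_{sij}=O(1/(nm))$ by (5). Applying [17] to each row and column sum with $q=1/\bar\rho$ gives
$$\mathbb E\Delta\lesssim(n\wedge m)^{1/q-1+(q-1)\bar\rho^2}=(n\wedge m)^{-(1-\bar\rho)^2}.$$

**(ii)** Here $\theta=\rho\epsilon\sqrt{\min(\gamma,1)}$. The effective parameters satisfy $\epsilon\le\tau\le\eta_s$, $\epsilon<\eta_s$ and $\lambda_s\eta_s\le\tau$. Put $z_s=\theta/\eta_s$. For every $\gamma$,
$$V(\xi)\ge(v-o_P(1))\ell.\tag{18}$$
This follows from (6), except in two cases. If $\gamma=1$, keep only $m^{\gamma'}$ rows and let $\gamma'\uparrow1$. If $\epsilon=\tau_c$, use $V^\epsilon\ge V^0$, which has the same $v$.

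We choose the cost at random. Set $C_{sij}=0$ for $i\notin\mathcal I$. For $i\in\mathcal I$, use independent fair signs to set
$$C_{sij}=\pm L/2+\eta_s\log\cosh\big(L/(2\eta_s)\big).$$
Then $\|C\|_\infty\le L$ and $\mathbb Ee^{-C_{sij}/\eta_s}=1$. Since $\eta_s>\epsilon$, Jensen's inequality gives $\mu_s>1=\mu'_s$. By (17), $\lim\mathbb Ea^\epsilon(C)(\mathcal I)>1/2$. We show that $\mathbb E\tilde a(\mathcal I)\to1/2$, so that some realization of $C$ has the claimed bias.

Let $X=\xi-C$, and map each entry monotonically to a $\mathcal N(0,\sigma^2)$ variable $\xi'_{sij}$. These variables are i.i.d., and $\|X-\xi'\|_\infty\le L$. At $y=2\theta\ell z$, locally uniformly in $z>0$ and for bounded $w$,
$$\mathbb P(X_{sij}>y+w)\sim\mathbb P(\xi_{111}>y)\,e^{-wz/\theta}\,\mathbb Ee^{-C_{sij}z/\theta}.$$
The last factor equals $1$ at $z=z_s$. For small $\delta>0$, call an entry *typical* if $|\xi'_{sij}/(2\theta\ell)-z_s|\le\delta$. On typical entries we get $|X_{sij}-\xi'_{sij}|\le O(\delta)+o(1)$.

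Let $\xi''$ be $\xi'$ with a bonus $\epsilon\delta^2\ell$ added to each atypical entry. Under the law tilted by $e^{\xi'_{sij}/\eta_s}$, an entry is atypical with probability $m^{-\delta^2+o(1)}$. Thus $\mathbb Ee^{\xi''_{sij}/\eta_s}\le2e^{\sigma^2/(2\eta_s^2)}$ for large $m$. Using $V^\epsilon\le V^\tau$, the dual (9) at regularization $\tau$ and $g=0$, and then $\eta_s\ge\tau$, we obtain
$$e^{V(\xi'')/\tau}\le\frac1m\sum_i\prod_s\Big(\sum_je^{\xi''_{sij}/\eta_s}\Big)^{\lambda_s\eta_s/\tau}.$$
The exponents are at most $1$. By Jensen's inequality the right-hand side has mean at most $m^{v/\tau+o(1)}$, so $V(\xi'')\le(v+o_P(1))\ell$.

Let $T$ and $T'$ be optimal for the costs $-X$ and $-\xi'$. In the problem defining $V(\xi')$, both $mT$ and $mT'$ are within $2L$ of the optimum. Evaluating them at $\xi''$ and using (18) shows that $T$ and $T'$ put mass $o_P(1)$ on atypical entries. By (5),
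$$\epsilon\sum_s\lambda_s\langle T_s-T'_s,\log(T_s/T'_s)\rangle=\sum_s\lambda_s\langle T_s-T'_s,X_s-\xi'_s\rangle\le O(\delta)+o_P(1).$$
Since $\delta$ is arbitrary, Pinsker's inequality gives $\|\tilde a-a^\epsilon(-\xi')\|_1\to0$ in probability. The rows of $\xi'$ are exchangeable, so $\mathbb Ea^\epsilon(-\xi')(\mathcal I)=|\mathcal I|/n\to1/2$. ∎

### A.8. Proof of Theorem 3

Assume $\sigma=m^{o(1)}$. Fix $\delta>0$ and a polynomial $P$ within $\delta$ of $e^{-x/\epsilon}$ on $[-L,L]$. Replace each monomial $x^k$ of $P$ by $\sigma^k\mathrm{He}_k(\tilde C_{sij}/\sigma)$, where $\mathrm{He}_k$ is the probabilists' Hermite polynomial. This gives independent variables $\hat K_{sij}$ with mean $P(C_{sij})$ and fourth moment at most $m^{o(1)}$. With $Z_s=\hat K_s-\mathbb E\hat K_s$,
$$\mathbb E\|Z_s\|_{\rm op}^4\le\mathbb E\operatorname{tr}\big[(Z_sZ_s^\top)^2\big]\le m^{o(1)}nm(n+m)=o(n^2m^2).$$
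Let $C'_s$ minimize $\|e^{-C'_s/\epsilon}-\hat K_s\|_{\rm op}$ subject to $\|C'_s\|_\infty\le L$. Then
$$\mathbb E\|e^{-C'_s/\epsilon}-e^{-C_s/\epsilon}\|_{\rm op}\le(2\delta+o(1))\sqrt{nm}.$$
By (5), the quantity $\Delta$ of Lemma 2 satisfies $\mathbb E\Delta\lesssim\delta+o(1)$. The estimator $a^\epsilon(C')$ thus has risk $O(\sqrt\delta)+o(1)$. Since $\delta$ is arbitrary, the minimax risk tends to zero.

Conversely, assume $\sigma\ge m^c$ along a subsequence, with $c>0$, and fix an integer $k$ with $ck>\gamma+1$. Let $P_0$ and $P_1$ be the laws of $LZ/k$, where $Z\sim\mathrm{Bin}(k,1/2)$ is conditioned to be even or odd, respectively. Integration against $P_0-P_1$ is a $k$-th finite difference. Hence their moments agree up to order $k-1$, while
$$\int e^{-x/\epsilon}\,d(P_0-P_1)=2^{1-k}\big(1-e^{-L/(k\epsilon)}\big)^k\ne0.$$
By Taylor's formula in $L^1$ for translates of the Gaussian density, the convolutions of $P_0$ and $P_1$ with $\mathcal N(0,\sigma^2)$ are at total variation distance $O(\sigma^{-k})$.

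Consider two priors on $C$ with independent entries. In the first, all entries have law $P_0$. In the second, the rows in $\mathcal I$ have law $P_1$ instead. The two laws of $\tilde C$ are at total variation distance $O(nm\sigma^{-k})\to0$. By (17), however, $a^\epsilon(C)(\mathcal I)$ converges to two different constants. No estimator can be consistent under both priors. ∎
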